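# On the Completeness of Wavelet Block Thresholding: Solid Maxisets under the $\mathbb L^p$ Risk and Nearly White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe finitely many noisy wavelet coefficients and work under the $\mathbb L^p$ risk, $1<p<\infty$. A set of functions is solid if it is stable under shrinking these coefficients. We prove that any risk bound on solid sets which survives small, possibly dependent, perturbations of Gaussian white noise is attained up to a constant by a block thresholding procedure with overlapping blocks. In this model we characterize the solid subsets of all maxisets. We also determine, up to constants, the minimax risk of every solid class and the adaptive risks attainable over every family of solid classes. For $p\ne2$, the domination result and the minimax formula fail if the perturbations are removed. Finally, adaptation over all sequences of solid classes invariant under dyadic translations is free, up to a parametric term, exactly when the problem is at most mildly ill-posed.

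**Key Words:** Maxiset, complete class, block thresholding, adaptive estimation, selector processes.

**AMS subject classification:** Primary 62G05; Secondary 62C07, 62C20.

## 1 Motivation

Suppose that the wavelet coefficients $\beta_\lambda$, $\lambda=(j,k)$, of a function $f$ are observed up to some level in the form
$$\hat\beta_\lambda=\beta_\lambda+n^{-1/2}\sigma_j\xi_\lambda .\tag{1.1}$$
Regression corresponds to $\sigma_j=1$ and deconvolution to growing $\sigma_j$. Hall et al. (1999) and Cai (1999) showed that selecting coefficients in groups removes the logarithmic loss of hard thresholding. Chesneau (2006) studied this gain under the $\mathbb L^p$ risk through maxisets, the sets on which a procedure attains a given rate (Kerkyacharian and Picard, 2000). He assumed only moment and concentration bounds on the errors.

Later work identified the best maxiset within given families of block or tree rules (Autin et al., 2011, 2014) and computed maxisets for model selection (Autin et al., 2010). The purpose of this paper is to compare block thresholding with *all* procedures. We allow arbitrary overlapping blocks, and we ask that a competitor keep its performance under nearly white noise, that is, under small perturbations of white noise (Definition 2.2). We obtain two main conclusions.

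Firstly, block thresholding is a complete class on solid sets, up to a constant. Every estimator is matched by one block procedure on all solid sets simultaneously. Consequently a solid set lies in some maxiset if and only if it lies in the intersection of a linear approximation space and a weak block space. The form of the maxisets found by Chesneau is therefore the general one.

Secondly, in the same model, the minimax risk of any solid class $F$ is of the order of
$$\mathbb E\sup_{f\in F}\Big\|\sum_\lambda\big(|\beta_\lambda|\wedge n^{-1/2}\sigma_j|z_\lambda|\big)\psi_\lambda\Big\|_p ,\tag{1.2}$$
where the $z_\lambda$ are independent standard normal variables, replaced by $\infty$ at unobserved indices. With the supremum outside the expectation, (1.2) would be the familiar ideal risk. A similar expression decides whether adaptation is possible over any family of solid classes. No convexity or entropy condition is needed.

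The closest earlier minimax results are the following. Donoho et al. (1990) treat solid, quadratically convex sets under quadratic loss. Neykov (2023) treats convex sets under the same loss by local entropy. Donoho et al. (1995) allow many losses, at a logarithmic cost. Lacour et al. (2025) obtain oracle inequalities for model selection under weighted $\ell_p$ losses. The question of when adaptation is possible goes back to Lepski (1991). Cai and Low (2005) answer it for linear functionals on convex sets. Juditsky and Nemirovski (2021) treat finite unions of convex sets under any seminorm, with a logarithmic increase of the sample size.

Unlike the classical lower bounds, ours use the perturbations of the noise. Proposition 3.1 shows that this is unavoidable at our level of generality.

The proof has two steps. We first hide a signal in a perturbation of the noise. We then extract blocks by the fragment method that Park and Pham (2024) used to prove Talagrand's conjecture on selector processes, in the version with truncated weights due to Bednorz et al. (2022).

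Section 2 presents the model and the procedures. Section 3 contains the maxiset results and Section 4 the minimax results. Section 5 discusses two models. All theorems are proved in Section 6.

## 2 Methodology

Throughout, $1<p<\infty$. Absolute values, minima and inequalities between vectors are coordinatewise. We write $|v|_r$ for the $\ell_r$ norm and $v_B=v1_B$. The letter $z$ denotes a standard Gaussian vector. Estimators may be randomized.

### 2.1 Wavelet bases and solid sets

Let $\psi_{-1,0}=1$ and $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be a periodized Meyer or Lipschitz Daubechies basis on $[0,1]$. Put $I_{j,k}=[k2^{-j},(k+1)2^{-j})$ and $I_{-1,0}=[0,1)$. The following fact is classical (Meyer, 1992).

**Lemma 2.1.** *For $f=\sum\beta_\lambda\psi_\lambda$, with constants depending only on $p$ and the basis,*
$$\|f\|_p\asymp\|f\|_{(p)}:=\Big\|\Big(\sum_\lambda\beta_\lambda^2|I_\lambda|^{-1}1_{I_\lambda}\Big)^{1/2}\Big\|_p .$$

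**Definition 2.1 (Solid and homogeneous sets).** Write $g\preceq f$ if $|\beta_\lambda(g)|\le|\beta_\lambda(f)|$ for all $\lambda$. A nonempty set $F\subset\mathbb L^p$ is *solid* if $g\preceq f\in F$ implies $g\in F$.

A dyadic translation adds a fixed sequence, modulo 2, to the binary digits of a point. It permutes the intervals of each level. The set $F$ is *homogeneous* if it is invariant under the induced permutations of coefficients.

Besov, Triebel–Lizorkin and weak Besov bodies are solid and homogeneous.

### 2.2 The statistical model

We observe (1.1) for $\lambda\in\Lambda_n=\{(j,k):j<J_n\}$, where $J_n\to\infty$ and the $\sigma_j\ge1$ are known. Let $P_n$ be the projection on these wavelets. Dividing by $n^{-1/2}\sigma_j$ gives
$$y=\theta+\xi\in\mathbb R^{\Lambda},\qquad \Lambda=\Lambda_n.\tag{2.1}$$
We equip $\mathbb R^\Lambda$ with
$$\|\theta\|=\Big\|\sum_{\lambda\in\Lambda_n}n^{-1/2}\sigma_j\theta_\lambda\psi_\lambda\Big\|_{(p)}.\tag{2.2}$$
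This is a *lattice norm*: $|u|\le|v|$ implies $\|u\|\le\|v\|$. Definitions 2.2 to 2.4 make sense for any finite set $\Lambda$ and any lattice norm.

**Definition 2.2 (Noise).** Fix $\kappa\ge3$ and $0<\eta\le1$.

1. The *general class* $\mathcal G_\kappa$ consists of the vectors $\xi$ such that $\mathbb E\exp(|\xi_B|_2^2/\kappa^2)\le e^{|B|}$ for all $B\subset\Lambda$.
2. The *nearly white class* $\mathcal N_\eta$ consists of the vectors $\xi=z+\eta\zeta$, where $\zeta$ is independent of $z$ and has the following property. Conditionally on the other coordinates of $\zeta$, each $\zeta_\lambda$ is symmetric and has moment generating function at most $e^{t^2/2}$.

Nearly white errors are centered and uncorrelated, with variances in $[1,1+\eta^2]$. They need not be independent. Our upper bounds hold on all of $\mathcal G_\kappa$, whereas our lower bounds use only $\mathcal N_\eta$.

**Lemma 2.2.** *If $\mathbb Ee^{\langle u,\xi\rangle}\le e^{A^2|u|_2^2}$ for all $u$, then*
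$$\mathbb E\exp\big(|\xi_B|_2^2/(8A^2)\big)\le2^{|B|/2}.$$
*In particular $\mathcal N_\eta\subset\mathcal G_3$.*

Indeed, the left side equals $\mathbb Ee^{\langle z_B,\xi\rangle/(2A)}$ for an independent $z$, which is at most $\mathbb Ee^{|z_B|_2^2/4}$. On $\mathcal N_\eta$, successive conditioning gives the hypothesis with $A=1$.

### 2.3 Block thresholding procedures and maxisets

**Definition 2.3 (Block systems).** A block system $x$ is a collection of nonempty sets $B\subset\Lambda$, each with a threshold $x_B\ge|B|$. We set
$$\mathcal Q_x=\{v:\ |v_B|_2^2\le x_B\text{ for every block }B\},$$
$$\omega_x(\theta)=\max\{\|v\|:\ v\in\mathcal Q_x,\ |v|\le|\theta|\},\qquad K(x)=\sum_B\|1_B\|e^{-x_B}.$$

Thus $\omega_x(\theta)$ is the size of the largest part of $\theta$ that stays below every threshold. The sum $K(x)$ measures the cost of false alarms, like the weights of Birgé and Massart (2001).

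**Definition 2.4 (Block thresholding procedure).** Let $\tau\ge1$. A set $A\subset\Lambda$ is *admissible* if the discarded data contain no significant block:
$$\sum_{\lambda\in B\setminus A}y_\lambda^2\le4\tau^2x_B\quad\text{for every block }B.$$
Let $\hat A$ minimize $\omega_x(y_A)$ over admissible sets, ties being broken by smallest cardinality and then by a fixed order. Put $\hat\theta^x=y_{\hat A}$. In the wavelet model we take $\tau=2\kappa\sqrt p$ and
$$\hat f^x=\sum_{\lambda\in\hat A}\hat\beta_\lambda\psi_\lambda .$$

With singleton blocks this is hard thresholding. With disjoint blocks it keeps only coefficients of significant blocks, though not necessarily all of them. The variational form is in the spirit of Nemirovski (1985); Haltmeier et al. (2022) give such a form for classical block rules.

**Definition 2.5 (Risks and maxisets).** Put
$$\rho_n^\eta(\hat f,f)=\sup_{\xi\in\mathcal N_\eta}\mathbb E\|\hat f-f\|_p,\qquad
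\rho_n^*(\hat f,f)=\sup_{\xi\in\mathcal G_\kappa}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p},$$
and $r_n(F)=\inf_{\hat f}\sup_{f\in F}\rho_n^*(\hat f,f)$. For a procedure $\hat f=(\hat f_n)$ and a rate $u=(u_n)$, let
$$\mathcal M^\eta(\hat f,u)=\{f:\ \sup_nu_n^{-1}\rho_n^\eta(\hat f_n,f)<\infty\}.$$
Define $\mathcal M^*$ in the same way from $\rho_n^*$.

Since $\rho_n^\eta\le\rho_n^*$, we have $\mathcal M^*\subset\mathcal M^\eta$. Unless stated otherwise, $C$ and $c$ depend only on $p$, $\kappa$ and the basis.

## 3 Maxiset results

### 3.1 Function spaces

**Definition 3.1.** Let $x=(x^n)$ be a sequence of block systems on the sets $\Lambda_n$, and let $\theta^n(f)$ be the normalized coefficients in (2.1). We define
$$\mathcal B(u)=\{f:\ \sup_nu_n^{-1}\|f-P_nf\|_p<\infty\},$$
$$\mathcal W_x(u)=\{f:\ \sup_nu_n^{-1}\omega_{x^n}(\theta^n(f))<\infty\}.$$

For $u_n=n^{-\alpha/2}$ and $2^{J_n}\asymp n^{\nu/2}$, the first space is the strong Besov space $\mathcal B^{\alpha/\nu}_{p,\infty}$. The second is the counterpart of Chesneau's $\overline{\mathcal W}$-spaces for arbitrary blocks.

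### 3.2 The attainable risk bounds

In this subsection $\Lambda$ is any finite set and $\|\cdot\|$ is any lattice norm.

**Theorem 3.1.** *Let $q\ge1$ and $\tau=2\kappa\sqrt q$. For every block system $x$, every $\theta$ and every $\xi\in\mathcal G_\kappa$,*
$$\big(\mathbb E\|\hat\theta^x-\theta\|^q\big)^{1/q}\le9\tau\,\omega_x(\theta)+5\tau^2K(x).$$

Our main result is the converse. Call $R:\mathbb R^\Lambda\to[0,\infty]$ a *profile* if $R(0)<\infty$ and $|\theta|\le|\theta'|$ implies $R(\theta)\le R(\theta')$. Consider three properties of a profile.

- **(E$_\eta$)** Some estimator satisfies $\mathbb E\|\hat\theta-\theta\|\le R(\theta)$ for all $\theta$ and all $\xi\in\mathcal N_\eta$.
- **(G)** $\mathbb E\sup_\theta\big(\||\theta|\wedge|z|\|-R(\theta)\big)\le0$.
- **(B)** Some block system satisfies $\omega_x(\theta)+K(x)\le R(\theta)$ for all $\theta$.

**Theorem 3.2.** *These properties are equivalent up to constant factors:*

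1. *(E$_\eta$) for $R$ implies (B) for $728R/\eta$;*
2. *(G) for $R$ implies (B) for $104R$;*
3. *(B) for $R$ implies (G) for $6R$ and (E$_\eta$) for $180R$.*

### 3.3 Comparison between block thresholding and arbitrary procedures

We return to the wavelet model.

**Theorem 3.3 (Complete class).** *For every $n$ and every estimator $\hat f$, there is a block system $x$ such that*
$$\rho_n^*(\hat f^x,f)\le\frac C\eta\,\sup_{g\preceq f}\rho_n^\eta(\hat f,g)\qquad\text{for all }f\in\mathbb L^p .$$

There is no remainder term, and $C$ does not depend on $n$, $\sigma$ or $\hat f$. The next theorem assumes no uniformity over $F$.

**Theorem 3.4 (Solid maxisets).** *Suppose that $\inf_n n^{1/2}u_n>0$. For a solid set $F$, the following are equivalent.*

1. *$F\subset\mathcal M^\eta(\hat f,u)$ for some procedure $\hat f$.*
2. *$F\subset\mathcal B(u)\cap\mathcal W_x(u)$ for some block systems with $K(x^n)=O(u_n)$.*
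3. *$F\subset\mathcal M^*(\hat f^x,u)$ for some block thresholding procedure.*

Exact knowledge of the noise law can be exploited in ways that the perturbations rule out.

**Proposition 3.1.** *Let $p\neq2$ and $\sigma_j=1$. For every $M>0$ there are $n$, a solid set $F$ with $0<r_n(F)<\infty$, and an estimator $\hat f$ such that, when $\xi=z$,*
$$\sup_{f\in F}\mathbb E\|\hat f-f\|_p\le r_n(F)/M.$$
*Hence Theorem 3.3 holds with no constant when $\eta=0$.*

**Remark 3.1.** The blocks come from an existence argument. They may be exponentially many and they depend on the loss. We make no claim of computational efficiency.

## 4 Minimax results over solid classes

Let $\Phi_F(z)$ denote the supremum inside the expectation in (1.2).

**Theorem 4.1.** *Let $(F_a)$ be any family of solid classes and let $R_a\in[0,\infty)$.*

1. *If one estimator satisfies $\sup_{F_a}\rho_n^\eta\le R_a$ for all $a$, then*
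$$\mathbb E\sup_a\big(\Phi_{F_a}(z)-CR_a/\eta\big)\le0.$$
2. *If $\mathbb E\sup_a(\Phi_{F_a}(z)-R_a)\le0$, then one block procedure satisfies $\sup_{F_a}\rho_n^*\le CR_a$ for all $a$.*

*In particular, for every solid class $F$,*
$$c\eta\,\mathbb E\Phi_F\le\inf_{\hat f}\sup_{f\in F}\rho_n^\eta(\hat f,f)\le r_n(F)\le C\,\mathbb E\Phi_F .$$

Chesneau (2006) obtained adaptation without logarithmic loss over the regular zone of Besov balls when $\sigma_j=2^{\delta j}$. For severely ill-posed problems, a loss is known to occur in some cases (Tsybakov, 2000). The next theorem locates the boundary for homogeneous solid classes.

**Theorem 4.2.** *The following are equivalent.*

1. *$\ln\sigma_j=O(j)$.*
2. *There is a constant $C_\sigma$ such that, for every $n$ and every sequence $F_1,F_2,\dots$ of solid homogeneous classes, one estimator satisfies*
$$\sup_{f\in F_k}\rho_n^*(\hat f,f)\le C_\sigma\big(r_n(F_k)+kn^{-1/2}\big)\qquad\text{for all }k.$$

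*When they hold, the estimator can be taken to be a block procedure.*

## 5 Applications

We check that the noise belongs to some $\mathcal G_\kappa$ in the two models of Chesneau (2006). All our upper bounds then apply to them. In particular, whatever a procedure achieves on solid sets under nearly white noise is achieved in these models by a block procedure, up to a constant and under the conditions below.

### 5.1 Equispaced regression

Let $Y_i=f(i/n)+\varepsilon_i$, with independent errors satisfying $\mathbb Ee^{t\varepsilon_i}\le e^{t^2/2}$. Let $f$ lie in a fixed ball of the Hölder space $C^{1/2}$. Use a Daubechies basis, $2^{J_n}\le n$, $\sigma_j=1$ and $\hat\beta_\lambda=n^{-1}\sum_iY_i\psi_\lambda(i/n)$.

For $h=\sum_{\Lambda_n}u_\lambda\psi_\lambda$, an expansion in the compactly supported scaling functions of level $J_n$ gives
$$n^{-1}\sum_ih(i/n)^2\le C|u|_2^2.$$
So Lemma 2.2 applies to $\xi-\mathbb E\xi$. The Riemann sum error in each coefficient is $O(n^{-1/2}2^{-j/2}+2^{j/2}/n)$, so the means $\mathbb E\xi_\lambda$ are bounded. Hence $\xi\in\mathcal G_\kappa$, with $\kappa$ depending on the Hölder ball and the basis.

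### 5.2 Deconvolution in white noise

Let $dY_t=(f\star g)(t)\,dt+n^{-1/2}dB_t$ on the circle, where the Fourier coefficients of $g$ satisfy $|\mathcal Fg(l)|\asymp(1+|l|)^{-\delta}$ with $\delta>0$. Use the Meyer basis, $\sigma_j=2^{\delta(j\vee0)}$, and the unbiased estimators obtained by Fourier inversion.

With $h_j=\sum_ku_{j,k}\psi_{j,k}$, the variable $\langle u,\xi\rangle$ is centered Gaussian with variance
$$\sum_l|\mathcal Fg(l)|^{-2}\Big|\sum_j\sigma_j^{-1}\mathcal Fh_j(l)\Big|^2 .$$
Each frequency meets boundedly many levels, and $|\mathcal Fg(l)|^{-1}=O(\sigma_j)$ for these levels. The variance is therefore $O(|u|_2^2)$, and Lemma 2.2 applies. Condition 1 of Theorem 4.2 also holds.

## 6 Appendix: proofs of Theorems and Propositions

### Preliminary remarks

The set $\mathcal Q_x$ is convex and is stable under sign changes and shrinking. The function $\omega=\omega_x$ is nondecreasing in $|\theta|$ and satisfies
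$$\omega(\theta)\le\|\theta\|,\qquad\omega(\theta+\theta')\le\omega(\theta)+\omega(\theta'),\qquad\|v\|\le t\,\omega(v)\ \text{ if }v\in t\mathcal Q_x,\ t\ge1.\tag{6.1}$$
For the second inequality, split a competitor $|v|$ into $|v|\wedge|\theta|$ and the remainder. For the third, use the competitor $v/t$.

### Proof of Theorem 3.1

Let $U$ be the union of the blocks with $|\xi_B|_2^2>\tau^2x_B$. Put $e=\xi_U$ and $b=\xi-e$, so that $b\in\tau\mathcal Q_x$. Write $y=\theta'+b$ with $\theta'=\theta+e$.

On $A=\{\lambda:|\theta'_\lambda|>|b_\lambda|\}$ we have $|y|\le2|\theta'|$, and outside $A$ we have $|y|\le2|b|$. Thus $A$ is admissible and $\omega(\hat\theta^x)\le2\omega(\theta')$. Moreover
$$\hat\theta^x-\theta'=b-y_{\Lambda\setminus\hat A}\in3\tau\mathcal Q_x.$$
By (6.1), $\|\hat\theta^x-\theta'\|\le9\tau\omega(\theta')$, and therefore
$$\|\hat\theta^x-\theta\|\le9\tau\omega(\theta)+10\tau\|e\|.$$

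Put $X_B=|\xi_B|_2^2/\kappa^2$. Then
$$\|e\|\le\kappa\sum_B\|1_B\|X_B^{1/2}1\{X_B>4qx_B\}.$$
Since $X_B^{q/2}\le q^{q/2}e^{X_B/2}$ and $\mathbb Ee^{X_B}\le e^{x_B}$,
$$\mathbb EX_B^{q/2}1\{X_B>4qx_B\}\le q^{q/2}e^{(1-2q)x_B}\le q^{q/2}e^{-qx_B}.$$
Minkowski's inequality gives
$$(\mathbb E\|e\|^q)^{1/q}\le\tau K(x)/2,\tag{6.2}$$
which proves the theorem. $\square$

### Two lemmas

Let $E=\Lambda\times\{0,1,2,\dots\}$. Give the point $(\lambda,l)$ the mass $m(\lambda,l)=4^l$, and extend $m$ additively to finite sets. Let $W$ be the random finite subset of $E$ with
$$\mathbb P(W=V)\propto e^{-m(V)}.$$
Equivalently, $W$ contains the points $(\lambda,l)$ independently, with probabilities $(1+e^{4^l})^{-1}$.

A *pattern* is a set $S\subset E$ with at most one point above each $\lambda$. Its vector $v^S$ has coordinate $2^l$ at $\lambda$ if $(\lambda,l)\in S$, and is zero elsewhere. Consider the following condition on a profile:
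$$\mathbb E\max_{\text{patterns }S\subset W}\big(\|v^S\|-R(v^S)\big)\le0,\qquad\text{and}\qquad\|v\|\le R(v)\ \text{ if }|v|_\infty\le1.\tag{6.3}$$

**Lemma 6.1 (Hiding a signal).** *If $R$ satisfies (E$_\eta$), then $R'=14R/\eta$ satisfies (6.3).*

*Proof.* Let $d=\eta/7$ and fix an enumeration of the patterns. Let $S(W)$ be the first pattern contained in $W$ that maximizes $\|v^S\|-R'(v^S)$. Both terms are integrable at $S(W)$, since $R'(v^{S(W)})\le\|v^{S(W)}\|+R'(0)$. The key property is that *deleting points of $W\setminus S(W)$ does not change $S(W)$.*

Let $s=(s_{\lambda,l})$ be independent random signs, and put
$$X(V,s)_\lambda=\sum_{l:(\lambda,l)\in V}s_{\lambda,l}2^l .$$
Let $(W',s')$ be an independent copy of $(W,s)$, and let $z$ be independent of both. Set
$$y=z+dX(W,s)+dX(W',s'),\qquad\theta=dX(S(W),s),\qquad\theta'=dX(S(W'),s').$$

We claim that the law of $y-\theta$ given $\theta$ belongs to $\mathcal N_\eta$. Conditioning on $\theta$ fixes $S=S(W)$ and the signs on $S$. Then $y-\theta=z+\eta\zeta$, with
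$$7\zeta=X(W\setminus S,s)+X(W',s').$$
Fix $\lambda$, and condition also on the parts of $W,s,W',s'$ that are not above $\lambda$. This determines the other coordinates of $\zeta$.

Let $V$ be the part of $W\setminus S$ above $\lambda$. On its possible values, its conditional law is proportional to $e^{-m(V)}$. By the key property, the empty set is one of these values. Each value therefore has probability at most $e^{-m(V)}$.

Distinct values of $V$ have distinct integer masses. The variable $X=X(V,s)_\lambda$ is symmetric and satisfies $X^2\le4m(V)$. Thus, conditionally,
$$\mathbb Ee^{X^2/8}\le\sum_{i\ge0}e^{-i/2}<3 .$$
It follows that $\mathbb EX^{2r}\le3\cdot8^rr!$. Since $(2r)!\ge2^r(r!)^2$, we get $\mathbb Ee^{tX}\le e^{12t^2}$.

The same bound holds for $X(W',s')_\lambda$, which is conditionally independent of $X$. So $\zeta_\lambda$ is conditionally symmetric, with moment generating function at most $e^{24t^2/49}\le e^{t^2/2}$. This proves the claim.

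By (E$_\eta$), we have $\mathbb E\|\hat\theta(y)-\theta\|\le\mathbb ER(v^{S(W)})$. By symmetry the same bound holds with $\theta'$. As $\theta'$ is centered and independent of $\theta$,
$$d\,\mathbb E\|v^{S(W)}\|=\mathbb E\|\theta\|\le\mathbb E\|\theta-\theta'\|\le2\,\mathbb ER(v^{S(W)}).$$
This is the first part of (6.3).

For the second part, let $|v|_\infty\le1$. Let $\theta,\theta'$ be copies of $dv$ with independent random signs, and put $y=z+\theta+\theta'$. The same argument gives $d\|v\|\le2R(v)$. $\square$

The counting in the next lemma follows Park and Pham (2024) and Bednorz et al. (2022). We add unequal masses and weight each fragment by its norm, which allows all scales of $R$ to be treated together.

**Lemma 6.2 (Extracting blocks).** *If $R$ satisfies (6.3), there is a block system with $K(x)\le R(0)$ and $\omega_x\le51R$.*

*Proof.* For finite $V\subset E$, let $\Psi(V)$ be the largest value of $\|v^S\|$ over patterns $S\subset V$ with $\|v^S\|>4R(v^S)$. Set $\Psi(V)=0$ if there is no such pattern.

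The maximum in (6.3) is at least $\Psi(W)/2-R(0)$. Also, $\Psi>0$ implies $\Psi>4R(0)$. Hence
$$\mathbb E\Psi(W)\le2R(0),\qquad\mathbb P(\Psi(W)=0)\ge1/2.\tag{6.4}$$

Let $\mathcal S$ be the family of patterns with $\|v^S\|>8R(v^S)$. For $S\in\mathcal S$, choose $u$ of dual norm one with $\langle u,v^S\rangle=\|v^S\|$. We may take $u\ge0$, because the norm is a lattice norm. Give each $(\lambda,l)\in S$ the weight
$$a_S(\lambda,l)=u_\lambda2^l/\|v^S\|.$$
The weights sum to one, and $\|v^{S\cap V}\|\ge a_S(S\cap V)\|v^S\|$. Since $R$ is monotone,
$$a_S(S\cap V)\ge1/2\quad\Longrightarrow\quad\Psi(V)\ge\|v^{S\cap V}\|>0.\tag{6.5}$$

*The fragments.* Let $\Psi(V)=0$ and $S\in\mathcal S$. For $t\ge0$ put
$$g_{S,V}(t)=\sum_{e\in S}\big(1_V(e)-\tfrac12\big)\min\big(a_S(e),t\,m(e)\big).$$
This function is continuous and piecewise linear. It vanishes at $0$, and by (6.5) it is negative for large $t$. Let $t(S,V)$ be the largest $t$ with $g_{S,V}(t)\ge0$, and define
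$$H(S,V)=\{e\in S:\ a_S(e)>t(S,V)\,m(e)\},\qquad T(S,V)=H(S,V)\setminus V .$$
Write $H$ and $T$ for these sets. The right derivative of $g_{S,V}$ at $t(S,V)$ is negative, and it equals $m(H\cap V)-m(H)/2$. Therefore
$$T\ne\emptyset,\qquad|H|\le m(H)<2m(T).\tag{6.6}$$

The set $V$ carries at least half of the truncated weight. All the weight removed by truncation lies in $H\subset V\cup T$. Hence $a_S(S\cap(V\cup T))\ge1/2$, and (6.5) gives
$$\|v^T\|\le\Psi(V\cup T).\tag{6.7}$$
Let $\mathcal C(V)$ consist of the inclusion-minimal members of $\{T(S,V):S\in\mathcal S\}$. Every $S\in\mathcal S$ contains a member of $\mathcal C(V)$.

*Counting the fragments.* Fix a finite set $Z$ and an integer $r\ge1$. We claim that at most $4^r$ pairs $(V,T)$ satisfy
$$\Psi(V)=0,\qquad T\in\mathcal C(V),\qquad V\cup T=Z,\qquad m(T)=r .$$
Fix one such pair $(V_0,T_0)$, with $T_0=T(S_0,V_0)$. Put $t_0=t(S_0,V_0)$ and $H_0=H(S_0,V_0)\subset Z$. Let $(V,T)$ be any such pair.

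Truncate the weights of $S_0$ at $t_0$. Then $T_0$ has truncated weight exactly $t_0r$, while $T\cap S_0$ has truncated weight at most $t_0r$. Since $V=Z\setminus T$ and $V_0=Z\setminus T_0$,
$$g_{S_0,V}(t_0)\ge g_{S_0,V_0}(t_0)\ge0 .$$
Thus $t(S_0,V)\ge t_0$, and so $H(S_0,V)\subset H_0\subset Z$. It follows that $T(S_0,V)\subset Z\setminus V=T$. Minimality forces $T=T(S_0,V)\subset H_0$. The set $T$ determines $V$, and $|H_0|<2r$ by (6.6). This proves the claim.

We have $\mathbb P(W=V)=e^{m(T)}\mathbb P(W=V\cup T)$. The claim and (6.7) therefore give
$$\mathbb E\Big[1_{\{\Psi(W)=0\}}\sum_{T\in\mathcal C(W)}\|v^T\|e^{-4m(T)}\Big]\le\mathbb E\Psi(W)\sum_{r\ge1}(4e^{-3})^r\le\tfrac14\,\mathbb E\Psi(W).$$
By (6.4), there is a set $V$ with $\Psi(V)=0$ and
$$\sum_{T\in\mathcal C(V)}\|v^T\|e^{-4m(T)}\le R(0).$$

*The blocks.* Take as blocks the supports $B$ of the vectors $v^T$, $T\in\mathcal C(V)$. Let $x_B$ be the least value of $4m(T)$ among the fragments with support $B$. Then $x_B\ge|B|$. Since $1_B\le v^T$, we also have $K(x)\le R(0)$.

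Let $v\in\mathcal Q_x$. Round each coordinate of $|v|/3$ that is at least one down to a power of two, and discard the other coordinates. This defines a pattern $S$.

If $S$ contained some $T\in\mathcal C(V)$, with support $B$, then $|v_B|_2^2\ge9m(T)>x_B$, which is impossible. So $S\notin\mathcal S$, and $\|v^S\|\le8R(v)$. The discarded part has norm at most $R(v)$ by (6.3). Hence
$$\|v\|/3\le2\|v^S\|+R(v)\le17R(v).$$
By monotonicity of $R$, this gives $\omega_x\le51R$. $\square$

### Proof of Theorem 3.2

Part 1 follows from Lemmas 6.1 and 6.2, since $52\cdot14=728$.

For part 2, observe that for every integer $k\ge0$,
$$\sum_{l\ge k}(1+e^{4^l})^{-1}\le\mathbb P(|z_\lambda|\ge2^k).$$
For $k=0,1$ the left side is below $0.29$ and $0.02$, and the right side is above $0.31$ and $0.04$. For $t=2^k\ge4$ the left side is at most $2e^{-t^2}$, and the right side is at least $\sqrt{2/\pi}\,e^{-(t+1)^2/2}$.

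We can therefore couple $W$ and $z$ so that $v^S\le|z|$ for every pattern $S\subset W$. Then (G) gives the first part of (6.3). If $|v|_\infty\le1$, Jensen's inequality and $\mathbb E(1\wedge|z_\lambda|)\ge1/2$ give
$$\|v\|/2\le\mathbb E\||v|\wedge|z|\|\le R(v).$$
So $2R$ satisfies (6.3), and Lemma 6.2 applies.

For part 3, Theorem 3.1 with $q=1$, $\kappa=3$ and $\tau=6$ gives (E$_\eta$) for $180R$. Its proof writes $z=b+e$ with $b\in6\mathcal Q_x$, and (6.2) gives $\mathbb E\|e\|\le3K(x)$. By (6.1),
$$\||\theta|\wedge|z|\|\le6\omega_x(\theta)+\|e\|\le6R(\theta)-6K(x)+\|e\|.$$
This yields (G) for $6R$. $\square$

### Proof of Theorem 3.3

We record three facts, which are also used below. First, Lemma 2.1 and Theorem 3.1 give
$$\rho_n^*(\hat f^x,f)\le C\big(\omega_x(\theta^n(f))+K(x)+\|f-P_nf\|_p\big).\tag{6.8}$$
Second, any estimator $\hat f$ defines $\hat\theta=\theta^n(\hat f)$, with $\|\hat\theta-\theta^n(f)\|\le C\|\hat f-f\|_p$. Third, if $P_ng=P_ng'$, then $g$ and $g'$ generate the same data, so
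$$\|g-g'\|_p\le\rho_n^\eta(\hat f,g)+\rho_n^\eta(\hat f,g').\tag{6.9}$$

Let $R(\theta)$ be the supremum of $\rho_n^\eta(\hat f,g)$ over the functions $g=P_ng$ with $|\theta^n(g)|\le|\theta|$. If $R(0)=\infty$ there is nothing to prove. Otherwise $CR$ satisfies (E$_\eta$), and Theorem 3.2 bounds the first two terms of (6.8). The last term is bounded by applying (6.9) to $\pm(f-P_nf)\preceq f$. $\square$

### Proof of Theorem 3.4

Inequality (6.8) gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. Assume 1.

*Reduction to countably many uniform bounds.* For $f\in F$, the set $\{g:g\preceq f\}$ is a product of compact intervals. By Lemma 2.1 and dominated convergence, it embeds continuously in $\mathbb L^p$.

Every law in $\mathcal N_\eta$ has a continuous density. By Fatou's lemma, the function
$$g\mapsto\sup_nu_n^{-1}\rho_n^\eta(\hat f_n,g)$$
is lower semicontinuous. It is finite on this product, so by Baire's theorem it is bounded on a nonempty open subset.

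Enumerate the triples $(J,a,M)$, where $J$ and $M$ are positive integers and $a$ is a rational combination of wavelets of levels $j<J$. For the $i$-th triple, let $H_i$ be the set of functions $h$ with no coefficients below level $J$ such that
$$\rho_n^\eta(\hat f_n,a+g)\le Mu_n\qquad\text{for all }n\text{ and all }g\preceq h .$$
Discard the empty $H_i$; the others are solid. By the preceding paragraph, for each $f\in F$ there is an $i$ such that the part $h$ of $f$ at levels $j\ge J$ belongs to $H_i$.

Applying (6.9) to $a\pm(h-P_nh)$ gives $\|h-P_nh\|_p\le Mu_n$. Since $J_n\to\infty$, it follows that $f\in\mathcal B(u)$.

*Construction of the blocks.* Fix $i$ and $n$, and consider data on the levels $J\le j<J_n$. Complete them at the lower levels with the normalized coefficients of $a$ plus simulated white noise. The completed noise still belongs to $\mathcal N_\eta$.

Applying $\hat f_n$ proves (E$_\eta$) for the profile equal to $CMu_n$ on $\theta^n(H_i)$ and to $\infty$ elsewhere. Theorem 3.2 yields a system $x^{n,i}$ with
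$$\omega_{x^{n,i}}+K(x^{n,i})\le C_iu_n\quad\text{on }\theta^n(H_i),$$
where $C_i$ does not depend on $n$.

Increase all thresholds of $x^{n,i}$ by $L_i=\ln(2^i(1+C_i))$. Add the singletons $\{\lambda\}$, with thresholds $c_\lambda\ge1$ independent of $n$ and such that
$$\sum_\lambda\sigma_j\|\psi_\lambda\|_{(p)}e^{-c_\lambda}\le1.$$
Let $x^n$ be the union of all these systems, a repeated block receiving its smallest threshold. Then $K(x^n)\le u_n+n^{-1/2}=O(u_n)$.

Let $f\in F$ correspond to the $i$-th triple, and let $v\in\mathcal Q_{x^n}$ with $|v|\le|\theta^n(f)|$. The part of $v$ at levels $j\ge J$ lies in $\sqrt{1+L_i}\,\mathcal Q_{x^{n,i}}$, so its norm is at most $\sqrt{1+L_i}\,C_iu_n$. The remaining part has norm at most
$$n^{-1/2}\sum_{\lambda:\,j<J}\sigma_j\|\psi_\lambda\|_{(p)}\sqrt{c_\lambda}=O(u_n).$$
Hence $f\in\mathcal W_x(u)$. $\square$

### Proof of Theorem 4.1

Put $\Theta_a=\theta^n(F_a)$ and
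$$\varphi_a(z)=\sup_{\theta\in\Theta_a}\||\theta|\wedge|z|\|,\qquad t_a=\sup_{f\in F_a}\|f-P_nf\|_p .$$
By Lemma 2.1, $\Phi_{F_a}\asymp\varphi_a+t_a$. The function $R(\theta)=\inf\{R_a:\theta\in\Theta_a\}$ is a profile. For every $L>0$,
$$\sup_\theta\big(\||\theta|\wedge|z|\|-LR(\theta)\big)=\sup_a\big(\varphi_a(z)-LR_a\big).$$

In part 1, $CR$ satisfies (E$_\eta$), and $t_a\le R_a$ by (6.9). Theorem 3.2 gives (G) for $CR/\eta$, and the conclusion follows.

In part 2, the hypothesis gives (G) for $CR$, as well as $t_a\le CR_a$. Apply Theorem 3.2 and (6.8). The last assertion is the case of a single class. $\square$

### Proof of Theorem 4.2

Put $\epsilon=n^{-1/2}$. Constants may now depend on $\sigma$. On level $j\ge0$, the norm (2.2) equals $c_j|\cdot|_p$, where $c_j=\epsilon\sigma_j2^{j(1/2-1/p)}$. Under white noise, the Cauchy–Schwarz inequality gives, for every event $A$,
$$\mathbb P_\theta(A)^2\le e^{|\theta|_2^2}\,\mathbb P_0(A).\tag{6.10}$$

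*Proof of $1\Rightarrow2$.* Fix $k$ with $r=r_n(F_k)<\infty$. Let $\Theta=\theta^n(F_k)$ and
$$\mu(t)=\sup\{\|\theta\|:\theta\in\Theta,\ |\theta|_2\le t\}.$$
We first show that, for some $C_0\ge1$,
$$\mu(t)\le Cr+\epsilon e^{C_0t^2}\qquad(t\ge1).\tag{6.11}$$

Let $h\in\Theta$ be nonzero and supported on levels $j\ge J\ge0$, with $|h|_2\le t$. Put $\Delta=\|h\|$, and choose $u$ of dual norm one with $\langle u,h\rangle=\Delta$. On level $j$ we have $|u_j|_{p/(p-1)}\le c_j$ and $|h_j|_p\le\Delta/c_j$. Hence
$$|u_j|_2|h_j|_2\le2^{j|1/2-1/p|}\Delta.$$

Let $\gamma$ be uniform in the finite group generated by sign changes and dyadic translations. This group preserves $\Theta$, $\|\cdot\|$ and $|\cdot|_2$. With $b=1-|1-2/p|>0$,
$$\mathbb E\langle u,\gamma h\rangle^2=\sum_{j\ge J}2^{-j}|u_j|_2^2|h_j|_2^2\le C2^{-bJ}\Delta^2 .$$
Chebyshev's inequality gives $\mathbb P(\|\gamma h-h\|<\Delta/2)\le C2^{-bJ}$. By invariance, every open ball of radius $\Delta/4$ contains $\gamma h$ with probability at most $C2^{-bJ}$. By (6.10), every estimator then satisfies
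$$\mathbb E_\gamma\mathbb P_{\gamma h}\big(\|\hat\theta-\gamma h\|<\Delta/4\big)\le\big(Ce^{t^2}2^{-bJ}\big)^{1/2}.$$

For $J=\lceil C't^2\rceil$ with $C'$ large, the right side is at most $1/2$, so $\Delta\le Cr$. If $|\theta|_2\le t$, the part of $\theta$ below level $J$ has norm at most
$$C\epsilon t\sum_{j<J}\sigma_j2^{j/2}\le\epsilon e^{C_0t^2},$$
by condition 1. This proves (6.11).

Now put $R_k=r+k\epsilon$ and $t_0^2=1+C_0^{-1}\ln(R_k/\epsilon)$. By (6.11) and solidity, $\mu(t)\le CR_k\max(1,t/t_0)$.

Let $\varphi_k$ be as in the preceding proof. Then $\varphi_k(z)\le\varphi_k(z')+\mu(|z-z'|_2)$. Let $D$ be the Euclidean distance from $z$ to $\{\varphi_k\le2\mathbb E\varphi_k\}$, a closed set of probability at least $1/2$. Gaussian isoperimetry (Borell, 1975) gives $\mathbb P(D>t)\le e^{-t^2/2}$.

Since $\mathbb E\Phi_{F_k}\le Cr$ by Theorem 4.1, there is a constant $C_1$ such that
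$$\Phi_{F_k}\le C_1R_k\big(1+(D-\sqrt{6C_0}\,t_0)_+\big).$$
Consequently
$$\mathbb E(\Phi_{F_k}-C_1R_k)_+\le C_1R_k(\epsilon/R_k)^3\le C_1\epsilon k^{-2}.$$
As $R_k\ge\epsilon$, we obtain
$$\mathbb E\sup_k(\Phi_{F_k}-3C_1R_k)\le C_1\epsilon\Big(\sum_kk^{-2}-2\Big)<0 .$$
Theorem 4.1 provides the block procedure.

*Proof of $2\Rightarrow1$.* We use the two-point argument of Brown and Low (1996). Fix $j\ge1$ and $n$ with $J_n>j$. Let $F_2$ consist of all multiples of single wavelets of level $j$, and let the other classes be $\{0\}$. Theorem 4.1 gives $r_n(F_2)\le Cc_j\sqrt j$.

Suppose that $c_j\ge\epsilon$. By condition 2, some $\hat\theta$ has risk at most $C\epsilon$ at zero and at most $Cc_j\sqrt j$ on $\theta^n(F_2)$. Let $\theta$ have a single nonzero coordinate, at level $j$, equal to $t=4C\sqrt j$.

The event $A=\{\|\hat\theta\|\ge c_jt/2\}$ satisfies $\mathbb P_\theta(A)\ge1/2$ and $\mathbb P_0(A)\le\epsilon/c_j$. By (6.10),
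$$c_j/\epsilon\le4e^{16C^2j}.$$
This also holds when $c_j<\epsilon$. Therefore $\ln\sigma_j=O(j)$. $\square$

### Proof of Proposition 3.1

Let $a\ge2$, $L=\lceil a^p\rceil$ and $\pi=\mathbb P(|z_1|\ge a)/2$. We choose large integers $D_1,\dots,D_L$ successively, and put $s_l=\lfloor\pi D_l\rfloor$.

*The class.* We build disjoint sets of coordinates, called clouds. Generation 1 is a single cloud of size $D_1$. A history $(S_1,\dots,S_l)$ is a sequence in which each $S_i$ is an $s_i$-element subset of the cloud attached to $(S_1,\dots,S_{i-1})$. To each history of length $l<L$ we attach a new cloud of size $D_{l+1}$, which belongs to generation $l+1$.

Let $\Theta$ consist of the vectors with $|\theta|\le a1_{S_1\cup\dots\cup S_L}$ for some history. Writing $\theta^{(l)}$ for the part of $\theta$ in generation $l$, use the norm
$$\|\theta\|^p=\sum_{l\le L}s_l^{-1}|\theta^{(l)}|_p^p .$$
For large $D_l$, with probability at least $1/2$ a full history can be chosen inside $\{i:|z_i|\ge a\}$. Thus
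$$\mathbb E\sup_{\theta\in\Theta}\||\theta|\wedge|z|\|\ge aL^{1/p}/2\ge a^2/2.\tag{6.12}$$

*The estimator.* Flag a cloud of generation $l$ if the sum of $y_i^2-1$ over it exceeds $D_l^{3/4}$. Under white noise, this sum has variance at most $6a^2D_l$, and its mean is the signal energy in the cloud.

Call generation $l$ heavy if $|\theta^{(l)}|_p^p\ge s_l$. In that case at least $s_l/(2a^p)$ coordinates exceed $1/2$ in absolute value, so $|\theta^{(l)}|_2^2\ge s_l/(8a^p)$.

The number of clouds of generation $l$ depends only on $D_1,\dots,D_{l-1}$. By Chebyshev's inequality, we can therefore choose the $D_l$ so that, uniformly on $\Theta$, the following event has probability at least $1-a^{-2}$: no cloud without signal is flagged, and the signal cloud of every heavy generation is flagged.

Take a flagged cloud in the last flagged generation $l$. It identifies a history $(S_1,\dots,S_{l-1})$. Output $y$ clipped to $[-a,a]$ on these sets, and zero elsewhere. Output zero if nothing is flagged.

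On the event above, the identified history is the true one. The $p$-th power of the loss is then at most
$$\sum_{i\le L}s_i^{-1}|z_{S_i}|_p^p+a^p+L,$$
where $(S_1,\dots,S_L)$ is the full true history. Outside that event, the loss is at most $2aL^{1/p}\le4a^2$. So the risk is at most $Ca$.

*The embedding.* Since $p\ne2$, there are arbitrarily high levels $j_1,\dots,j_L$ for which the numbers $2^{j_l(1/2-1/p)}s_l^{1/p}$ agree up to a factor 2. Assign pairwise disjoint dyadic intervals to the coordinates, using level $j_l$ for generation $l$. Take $n$ with $J_n>\max_lj_l$.

On these coordinates, (2.2) is proportional to the norm above, up to a factor 2. Let $F$ be the class corresponding to $\Theta$. By (6.12) and Theorem 4.1, $r_n(F)$ exceeds the white noise risk of our estimator by a factor of at least $ca$. Taking $a$ large ends the proof. $\square$
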